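# Precise Capacity of One-Step Error Correction in Associative Memories of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An associative memory whose neurons compute signs of degree-$d$ polynomials in $n$ inputs can store a number of random patterns proportional to $\binom nd$. We determine how many adversarial bit flips the best such memory can correct in a single update. Suppose that $\alpha\binom nd$ patterns are stored, where $0<\alpha<2$. For every $d\ge2$, the optimal radius is
$$(1+o(1))\,\kappa_\alpha\sqrt{\frac{n}{4d\log n}},$$
where $\kappa_\alpha$ is Gardner's margin at load $\alpha$. For $d=1$ it has the larger order $\sqrt n$, with a different constant that we also compute. Equivalently, we locate the phase transition for adversarially robust memorization of random labels by polynomial threshold functions. The upper bound holds for all polynomials, with no condition on their coefficients or on the learning rule. Its main ingredient is a random attack that acts almost as one fixed linear functional on all polynomials simultaneously.

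## 1 Introduction

An associative memory stores patterns in the weights of a recurrent network and restores them from corrupted copies. Hopfield's model [Hop82] uses linear threshold neurons. Higher-order, or dense, memories use polynomial threshold neurons and store many more patterns [New88, VB91, KH16]. Cover's counting argument [Cov65] limits either kind of network, without self-couplings, to two random patterns per weight of a neuron.

Storage is useful only if errors can be corrected. The most direct requirement is that a single update returns every state near a pattern to that pattern. One-step correction of random errors is well understood for the Hebb rule [MPRV87, DHL+17]. For worst-case errors, Krauth and Mézard [KM87] proposed choosing the weights to optimize a one-step guarantee. This leads to a basic question:

*At a given load, how many adversarial errors can the best possible network correct in one step?*

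For a single neuron, this asks how many randomly labeled Hamming balls a polynomial can separate. It is therefore also a question about the tradeoff between model size and adversarial robustness. To our knowledge, even the order of the optimal radius was not known for $d\ge2$.

### 1.1 Contributions

We answer the question for every fixed degree and every load below Cover's bound.

For $d\ge2$, we prove that robustness to $c\sqrt{n/\log n}$ flips has the same capacity as a Euclidean margin of $2c\sqrt d$ in Gardner's perceptron problem. This is so although such a margin does not by itself certify robustness to even one flip.

For $d=1$, the critical scale is $\sqrt n$ and the threshold is that of a perceptron with weights in a cube. Thus, at the same number of patterns per weight, higher-order memories correct fewer errors in one step, by a factor of order $\sqrt{\log n}$. The case $d\ge2$ is our main contribution. The linear case follows from a reduction to more familiar tools.

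### 1.2 Related work

**Capacity and error correction.** Gardner [Gar88] computed the capacity of a perceptron with a prescribed margin, using the margin as a proxy for the size of the basins of attraction. Her formula was proved in [ST03], and through Gaussian comparison in [Sto13]. Komlós and Paturi [KP88] showed that the Hebb rule corrects worst-case errors over several steps, at a load that tends to zero. Basins of trained networks at constant load have been measured numerically [DBD+25]. Recent sharp thresholds for linear associative memories [BKN+26, GGM26] concern the storage of key–value pairs. These works do not determine the optimal one-step radius.

**Robust separability and robust interpolation.** The closest result is due to Javanmard and Soltanolkotabi [JS22]. They found the threshold for robust separability of Gaussian mixtures by linear classifiers under $\ell_p$ perturbations, in terms of the width of a set defined by the dual norm. The Gaussian computation in our Lemma A.4 follows theirs, and our formula for $d=1$ is the analogue of their $\ell_1$ threshold. Laws of robustness [BLN21, BS21] apply to polynomials and more general models. They bound the Lipschitz constant of a real-valued fit up to logarithmic factors, whereas we constrain only its sign.

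**Universality.** We compare polynomial features with Gaussian ones by smoothing and exchanging samples, in the spirit of [HL23, MS22]. For quadratic features, Bandeira and Maillard [BM23] carried out such a comparison under an operator norm constraint. Gaussian equivalence can fail without constraints of this kind [WHL+25]. Our upper bound must cover all polynomials, so it needs a separate argument for their non-Gaussian part.

## 2 Problem formulation

**Notations.** Let $\chi_A(x)=\prod_{j\in A}x_j$. We write $\mathcal P_d$ for the space of polynomials $f=\sum_{|A|\le d}f_A\chi_A$ on $\{\pm1\}^n$, and $\mathcal H_d$ for its homogeneous part of degree $d$. The inner product is $\langle f,f'\rangle=\sum_Af_Af'_A=\mathbb E_xf(x)f'(x)$, with norm $\|f\|$. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the operator norm.

We set $D=\binom nd$ and let $B(x,k)$ be the Hamming ball of radius $k$. The variables $g,g_1,g_2,\dots$ are independent standard normals. An event holds with high probability (w.h.p.) if its probability tends to one. It holds with overwhelming probability if it fails with probability $O(n^{-q})$ for every $q$.

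### 2.1 One-step error correction

A *network of order $d$* on $N=n+1$ neurons is a map $F:\{\pm1\}^N\to\{\pm1\}^N$ whose coordinates are signs of polynomials of degree at most $d$, with $\operatorname{sign}(0)=1$. The couplings need not be symmetric. The network *corrects $k$ errors in one step* for the patterns $\xi^1,\dots,\xi^P$ if
$$F(x)=\xi^\mu\qquad\text{for all }\mu\le P\text{ and all }x\in B(\xi^\mu,k).$$
The corresponding requirement for one neuron is the following.

**Definition 2.1 (Robust separability).** A sample $(x_\mu,y_\mu)_{\mu\le P}$ in $\{\pm1\}^n\times\{\pm1\}$ is *$(k,d)$-separable* if some $f\in\mathcal P_d$ satisfies $y_\mu f(x)>0$ for all $\mu$ and all $x\in B(x_\mu,k)$.

We call $y_\mu f(x_\mu)$ the *margin* of $f$ at the point $\mu$.

### 2.2 Data model and asymptotic setting

**Assumption 1.** The patterns $\xi^\mu$, or the pairs $(x_\mu,y_\mu)$, are independent and uniform. The degree $d$ is fixed, $n\to\infty$, and $P/D\to\alpha\in(0,2)$.

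Gardner's margin $\kappa_\alpha>0$ is the unique solution of
$$\alpha\,\mathbb E(\kappa_\alpha+g)_+^2=1 .$$

## 3 Prelude: margin versus robustness

Let $d\ge2$ and $\|f\|=1$. The Cauchy–Schwarz inequality bounds the effect of one flip only by $O(n^{(d-1)/2})$, while attainable margins are of constant order. A margin alone therefore certifies nothing.

The true effect of $k$ flips depends on the structure of $f$. Consider $k\le\sqrt n$ and a typical point.

- The polynomial $x_1(x_2+\dots+x_n)/\sqrt n$ changes sign after one flip.
- A polynomial with independent Gaussian coefficients can be moved by an amount of order $k\sqrt{\log(n/k)/n}$.
- A product of two linear forms with flat coefficients, on disjoint halves of the variables, moves by only $O(k/\sqrt n)$.

Generic polynomials are thus not the most stable ones. The issue is whether the more stable polynomials are numerous enough to fit random labels. We show that they are when $d=1$, and that they are not when $d\ge2$.

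## 4 Main results

### 4.1 Phase transition for higher-order neurons

**Theorem 4.1.** Let Assumption 1 hold with $d\ge2$, and let $k=\lfloor c\sqrt{n/\log n}\rfloor$ for a constant $c>0$.

(a) If $2c\sqrt d<\kappa_\alpha$, the sample is $(k,d)$-separable with probability $1-o(1/n)$.

(b) If $2c\sqrt d>\kappa_\alpha$, then w.h.p. the sample is not $(k,d)$-separable.

Equivalently, the critical load is $1/\mathbb E(2c\sqrt d+g)_+^2$. It tends to Cover's value $2$ as $c\to0$ and is asymptotic to $1/(4dc^2)$ as $c\to\infty$. The proof is in Appendix B.

### 4.2 Phase transition for linear neurons

For $r\in[0,1]$ and $c>0$, define
$$\omega_1(r)=\sup\big\{\mathbb E[g\varphi(g)]:\ |\varphi|\le1,\ \mathbb E\varphi(g)^2\le r^2\big\},\qquad
\alpha_1(c)=\sup_{0\le r\le1}\frac{\omega_1(r)^2}{\mathbb E(2c+rg)_+^2}.$$

**Theorem 4.2.** Let Assumption 1 hold with $d=1$, and let $k=\lfloor c\sqrt n\rfloor$.

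(a) If $\alpha<\alpha_1(c)$, the sample is $(k,1)$-separable with probability $1-o(1/n)$.

(b) If $\alpha>\alpha_1(c)$, then w.h.p. the sample is not $(k,1)$-separable.

The function $\alpha_1$ decreases continuously and strictly from $2$ to $0$, and $\alpha_1(c)\sim1/(2\pi c^2)$ as $c\to\infty$. The proof is in Appendix C.

### 4.3 Optimal radius of an associative memory

**Corollary 4.3.** Under Assumption 1, let $R_N$ be the largest $k$ for which some network of order $d$ corrects $k$ errors in one step. Then, in probability,
$$\frac{R_N}{\sqrt N}\to\alpha_1^{-1}(\alpha)\quad(d=1),\qquad\qquad
\frac{R_N}{\sqrt{N/\log N}}\to\frac{\kappa_\alpha}{2\sqrt d}\quad(d\ge2).$$
The limits are the same whether or not self-couplings are allowed.

*Proof.* For neuron $i$, let $y_\mu=\xi^\mu_i$ and let $x_\mu$ consist of the other coordinates of $\xi^\mu$. Part (a) of the two theorems and a union bound over $i$ give a network without self-couplings.

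Conversely, suppose that a network corrects $k\ge1$ errors. In the polynomial of the first neuron, set the first variable to $1$ and add a small positive constant to remove ties. The result shows that this neuron's sample is $(k-1,d)$-separable, so part (b) applies. ∎

## 5 Proof sketch and mathematical challenges

We outline the proof of Theorem 4.1. Put $\kappa=2c\sqrt d$.

**Step I: A threshold for regular classes.** If the coefficient tensor of a polynomial has small matrix flattenings, its values are nearly Gaussian. For a fixed class of such polynomials, Gordon's comparison expresses the attainable margin through the Gaussian width of the class.

**Step II: Removing the non-Gaussian part.** Every polynomial is the sum of a regular one and a remainder from a class of low complexity. By convexity and the symmetry of the labels, a fixed remainder cannot lower the expected optimal loss. Concentration makes this statement uniform over remainders.

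**Step III: Robustness forces small width.** We draw a Gaussian polynomial $\gamma$ independently of the data, and flip coordinates at which its derivatives are exceptionally large. This attack lowers the margin of every unit-norm $f$, at most points, by about $\kappa\langle f,\gamma\rangle/\sqrt D$.

Consequently, robust polynomials with some margins at most $\tau$ form a class of width at most $\tau/\kappa$. That class depends on the data, so Step I does not apply to it directly. We resolve this by defining the class on a small group of points and testing it on the others.

**Step IV: Construction.** We optimize the margin over polynomials that are as stable as a Gaussian one around a fresh random point. This restriction costs asymptotically no width. Algorithmic stability [BE02] transfers the property to the training points. We then repair the few remaining violations in rounds that use fresh variables, as in [KR98], with a truncation scheme as in [LV10].

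## 6 Discussion

**Symmetry and computation.** The upper bounds in Corollary 4.3 apply in particular to networks derived from an energy function. Our constructions are not symmetric, and we do not claim that symmetric networks attain the same constants. For $d\ge2$ we also do not claim a polynomial running time. It would be interesting to know whether the ordinary polynomial-kernel support vector machine attains the optimal radius.

**Larger radii.** Our results concern constant load. For $d\ge2$ and $\sqrt n\ll k\ll n$, they suggest the capacity $Dn/(8dk^2\log(n/k))$. We leave this as a conjecture, since our bound on the interactions between flips uses $k=o(\sqrt n)$.

## A Tools and a threshold for regular classes

Constants may depend on any parameter that is fixed before $n\to\infty$. Throughout, $\gamma\in\mathcal P_d$ has independent standard normal coefficients and is independent of the data. We write $f^{=d}$ and $f^{<d}$ for the parts of $f$ of degree $d$ and of lower degree.

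Let $\Phi(x)=(\chi_A(x))_{|A|\le d}$, so that $f(x)=\langle f,\Phi(x)\rangle$. Counting the sets that contain a flipped coordinate gives, for $x'\in B(x,k)$,
$$\|\Phi^{=d}(x)-\Phi^{=d}(x')\|^2\le4dkD/n,\qquad\|\Phi(x)-\Phi(x')\|^2\le CkD/n.\tag{A.1}$$

For $v\in\mathcal H_d$ and $1\le r<d$, let $M_r(v)$ be the matrix indexed by sets $I,I'$ of sizes $r$ and $d-r$. Its entry is $v_{I\cup I'}$ if $I\cap I'=\emptyset$, and zero otherwise. Define the norm
$$\|v\|_*=\max_r\|M_r(v)\|\quad(d\ge2),\qquad\|v\|_*=\max_j|v_j|\quad(d=1).$$

### A.1 Known results

We use symmetrization, contraction, Sudakov minoration, Bernstein's inequality, Gaussian concentration and Talagrand's convex concentration inequality in their standard forms [Ver18]. We also use Burkholder's inequality and the following facts.

**(F1) Hypercontractivity** [OD14, Chapter 9]. A polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_{L^q}\le(q-1)^{d/2}\|f\|_{L^2}$ for $q\ge2$. Hence, for each $a>0$, we have $|f|\le n^a\|f\|_{L^2}$ with overwhelming probability.

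**(F2) Singular values** [GLPT17, Theorems 2.1 and 3.1, with $p=8$]. Let $Z\in\{\pm1\}^{P\times m}$ have independent rows $z$ with $\mathbb E\langle z,u\rangle^8\le C\|u\|^8$ for all $u$.

- If $P\asymp m$, then $\|Z\|\le C'\sqrt P$ w.h.p.
- If $m\le P=o(m^2)$, then with probability $1-O(P/m^2)$ every principal submatrix of $ZZ^{\mathsf T}/m-I$ of order at most $c_0m^4/P^3$ has norm at most $1/2$.

By (F1) and the first statement, w.h.p.
$$\frac1P\sum_\mu f(x_\mu)^2\le C\|f\|^2\qquad\text{for all }f\in\mathcal P_d.\tag{A.2}$$

**(F3) Gaussian min–max theorem** [TOH15]. Let $\gamma_1,\dots,\gamma_P$ be independent copies of $\gamma$. For compact sets $\mathcal V\subset\mathcal P_d$ and $\mathcal A\subset\mathbb R^P$, put
$$\mathrm{PO}=\min_{v\in\mathcal V}\max_{a\in\mathcal A}\sum_\mu a_\mu(\tau-\langle\gamma_\mu,v\rangle),\qquad
\mathrm{AO}=\min_{v\in\mathcal V}\max_{a\in\mathcal A}\Big\{\sum_\mu a_\mu(\tau+\|v\|g_\mu)-\|a\|\langle\gamma,v\rangle\Big\}.$$
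Then $\mathbb P(\mathrm{PO}<t)\le2\mathbb P(\mathrm{AO}\le t)$. If both sets are convex, also $\mathbb P(\mathrm{PO}>t)\le2\mathbb P(\mathrm{AO}\ge t)$.

**(F4) Central limit theorem.** If $v_n\in\mathcal H_d$, $\|v_n\|\to\sigma$ and $\|v_n\|_*\to0$, then $v_n(x)$ converges in law to $N(0,\sigma^2)$. For $d=1$ this is Lindeberg's theorem. For $d\ge2$ it follows from [NPR10, Theorem 1.2 and Proposition 1.6], because the contraction norms there are constant multiples of $\|M_r^{\mathsf T}M_r\|_F\le\|M_r\|\|M_r\|_F$.

**(F5) Matrix series** [Tro15, Theorem 4.1.1]. For fixed $a\times b$ matrices $A_i$ and independent signs or standard normals $\epsilon_i$,
$$\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|\le\sqrt{2\log(a+b)}\,\max\Big(\Big\|\sum_iA_iA_i^{\mathsf T}\Big\|,\Big\|\sum_iA_i^{\mathsf T}A_i\Big\|\Big)^{1/2}.$$

### A.2 Four lemmas

The proofs of the following lemmas are deferred to Appendix D. The first is a version of Rudelson's inequality [Rud99].

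**Lemma A.1.** If $T_1,\dots,T_m$ are independent random matrices of the same size with $h$ columns, then
$$\mathbb E\Big\|\sum_iT_iT_i^{\mathsf T}\Big\|\le2\Big\|\sum_i\mathbb ET_iT_i^{\mathsf T}\Big\|+8\log(2mh)\,\mathbb E\max_i\|T_i\|^2.$$

All classes below are deterministic sequences indexed by $n$.

- A class $\mathcal V$ is *regular* if it is a nonempty, compact, convex and symmetric subset of the unit ball of $\mathcal H_d$, and $\sup_{\mathcal V}\|v\|_*\to0$.
- A class $\mathcal U\subset\mathcal P_d$ is *thin* if it is uniformly bounded in norm and $\mathbb E\sup_{u\in\mathcal U}|\sum_\mu g_\mu u(x_\mu)|=o(P)$.

The *width* of a class $\mathcal C\subset\mathcal P_d$ is $W(\mathcal C)=D^{-1/2}\,\mathbb E\sup_{f\in\mathcal C}|\langle f,\gamma\rangle|$. We set $\theta=(\log n)/\sqrt n$.

**Lemma A.2 (Decomposition).** Let $d\ge2$. Then $\mathbb E\|\gamma^{=d}\|_*=o(\theta\sqrt D)$. Moreover, there is a thin class $\mathcal U$ with $W(\mathcal U)=o(1)$ such that every $f\in\mathcal P_d$ with $\|f\|\le1$ can be written as $f=v+u$, where
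$$v\in\mathcal H_d,\qquad\|v\|\le1,\qquad\|v\|_*\le\theta,\qquad u\in\mathcal U.$$

**Lemma A.3 (Universality).** Let $\mathcal V$ be regular, and let $\ell(t)$ be $(\tau-t)_+$ or its square. Put
$$H=\min_{v\in\mathcal V}\frac1P\sum_\mu\ell(y_\mu v(x_\mu)),\qquad H^G=\min_{v\in\mathcal V}\frac1P\sum_\mu\ell(\langle\gamma_\mu,v\rangle).$$
Then $\mathbb EH-\mathbb EH^G\to0$ and $\mathbb E(H-\mathbb EH)^4=O(P^{-2})$.

**Lemma A.4 (Threshold).** Let $\mathcal V$ be regular and $\tau>0$.

(a) Let $r,s>0$ satisfy $\alpha\mathbb E(\tau+rg)_+^2<s^2$. Suppose that w.h.p. some $v\in\mathcal V$ has $\|v\|\le r$ and $\langle v,\gamma\rangle\ge s\sqrt D$. Then, with probability $1-o(1/n)$,
$$\min_{v\in\mathcal V}\frac1P\sum_\mu(\tau-y_\mu v(x_\mu))_+^2=o(1).$$

(b) Let $\omega:[0,1]\to[0,1]$ satisfy $\inf_r\{\alpha\mathbb E(\tau+rg)_+^2-\omega(r)^2\}>0$. Suppose that w.h.p. $\langle v,\gamma\rangle\le(\omega(\|v\|)+o(1))\sqrt D$ uniformly over $\mathcal V$. Then there is $\delta=\delta(\alpha,\tau,\omega)>0$ such that, for any thin $\mathcal U$, w.h.p.
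$$\inf_{v\in\mathcal V,\,u\in\mathcal U}\frac1P\sum_\mu\big(\tau-y_\mu(v+u)(x_\mu)\big)_+\ge\delta.$$

## B Proofs for higher-order neurons (Theorem 4.1)

In this appendix $d\ge2$, $k=\lfloor c\sqrt{n/\log n}\rfloor$ and $\kappa=2c\sqrt d$.

### B.1 A random attack

**Proposition B.1.** There are probability measures $\pi^\gamma_{x,y}$ on $B(x,k)$ for which the loss of margin
$$L^\gamma_{x,y}(f)=y\Big(f(x)-\int f\,d\pi^\gamma_{x,y}\Big)$$
satisfies
$$\mathbb E_\gamma\sup_{f\in\mathcal P_d,\ \|f\|\le1}\mathbb E_{x,y}\Big|L^\gamma_{x,y}(f)-\frac{\kappa}{\sqrt D}\langle f,\gamma\rangle\Big|\to0.\tag{B.1}$$

*Proof.* Fix $Q\ge2$ and split $[n]$ into $Q$ nearly equal blocks. We construct an attack for which the limit superior in (B.1) is $O(Q^{-1/2})$, with a constant depending only on $c$ and $d$. Letting $Q$ grow slowly then proves the proposition. The attack chooses a block $J$ uniformly at random and changes only coordinates in $J$. We fix $J$ and $y$ until the last step.

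**Definition of the attack.** Let $D_J=\binom{n-|J|}{d-1}$. For $j\in J$, put
$$q_j(x)=D_J^{-1/2}\sum_{I\subset J^c,\ |I|=d-1}\gamma_{I\cup\{j\}}\chi_I(x).$$
These Gaussian processes use disjoint sets of coefficients, so they are independent. Each has variance one and covariance $\rho(x,x')=D_J^{-1}\sum_I\chi_I(x)\chi_I(x')$.

Let $\eta=1/\log n$ and define $t$ by $\eta|J|\,\mathbb P(g>t)=(1-1/Q)k$. Then $t^2\sim\log n$. Put $h(s)=2\eta\mathbf 1\{s>t\}$, and let
$$h_0=\mathbb Eh(g)=\frac{2(1-1/Q)k}{|J|}=O\Big(\frac1{\sqrt{n\log n}}\Big),\qquad h_1=\mathbb E[gh(g)]\sim th_0=O(n^{-1/2}).$$
The attack flips each $j\in J$ independently with probability $p_j/2$, where $p_j=h(yx_jq_j(x))$.

If more than $k$ flips are proposed, the attack leaves $x$ unchanged. Averaged over $\gamma$, the number of proposed flips is binomial with mean $(1-1/Q)k$, so this happens with probability $e^{-\Omega(k)}$. Since $|f|\le C\sqrt D$ everywhere, we may ignore this modification.

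Write $\partial_K=\prod_{j\in K}\partial_j$. By multilinearity, the loss of margin is
$$\sum_{j\in J}yx_jp_j\,\partial_jf(x)-y\sum_{m=2}^d\ \sum_{K\subset J,\,|K|=m}\ \prod_{j\in K}(-x_jp_j)\,\partial_Kf(x).\tag{B.2}$$
We will use $\sum_{|K|=m}\|\partial_Kf\|^2\le\binom dm$ for $\|f\|\le1$.

**Covariance estimates.** Let $R(s)$ be the covariance of $h(g)$ and $h(g')$ for standard normals with correlation $s$. The derivative of $\mathbb P(g>t,g'>t)$ in $s$ is the bivariate normal density at $(t,t)$. Hence $R'(s)=h_1^2e^{t^2s/(1+s)}/\sqrt{1-s^2}$, and
$$R(s)=h_1^2\big(s+O(t^2s^2)\big)\qquad\text{for }|s|\le t^{-2}.\tag{B.3}$$

Let $\Lambda_e(x,x')=\sum_{|A|\le e}\chi_A(x)\chi_A(x')$ be the kernel of the projection onto $\mathcal P_e$. For independent uniform $x,x'$ and fixed $q$, (F1) gives
$$\|\rho\|_{L^q}=O(n^{-(d-1)/2}),\qquad\|\Lambda_e\|_{L^q}=O(n^{e/2}).\tag{B.4}$$
Since $d\ge2$, we have $|\rho|\le t^{-2}$ with overwhelming probability. All kernels below are bounded by a power of $n$, so the complementary event contributes negligibly to their integrals.

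**The first-order term: mean.** Put $F_j=yx_j(p_j-h_0)$. We may replace the first sum in (B.2) by $\sum_jF_j\partial_jf$, because $h_0\|\sum_{j\in J}x_j\partial_jf\|\le dh_0\to0$. By (B.3),
$$\mathbb E_\gamma F_j(x)F_j(x')=x_jx_j'R(x_jx_j'\rho)=h_1^2\big(\rho+O(t^2\rho^2)\big).\tag{B.5}$$
Also $\mathbb E_\gamma F_j(x)q_j(x')=h_1\rho$. The process $F_j-h_1q_j$ therefore has covariance $O(h_1^2t^2\rho^2)$. If $\Pi$ is the projection onto $\mathcal P_{d-1}$, then
$$\sum_j\mathbb E_\gamma\|\Pi(F_j-h_1q_j)\|^2\le Cnh_1^2t^2\,\mathbb E\big[\rho^2|\Lambda_{d-1}|\big]+o(1)\le\frac{Ct^2}{\sqrt n}+o(1)\to0.$$
By Cauchy–Schwarz,
$$\mathbb E_\gamma\sup_{\|f\|\le1}\Big|\mathbb E_x\sum_jF_j\partial_jf-h_1\sum_j\langle q_j,\partial_jf\rangle\Big|\to0.\tag{B.6}$$

**The first-order term: fluctuation.** Define operators $T_j:\mathcal P_{d-1}\to L^2(\{\pm1\}^n)$ by $T_jw=F_jw-\mathbb E_x[F_jw]$. They are independent, and $\|T_j\|\le2\eta$.

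The operator $\mathbb E_\gamma T_jT_j^{\mathsf T}$ is the compression to mean-zero functions of the integral operator with kernel $\mathbb E_\gamma[F_j(x)F_j(x')]\Lambda_{d-1}(x,x')$. This kernel depends only on the coordinatewise product of $x$ and $x'$. The nonzero eigenvalues of the compression are therefore among its nonconstant Fourier coefficients.

By (B.4) and (B.5), the kernel equals $h_1^2\rho\Lambda_{d-1}$ up to an error with $L^1$ norm $O(h_1^2t^2/\sqrt n)$. The polynomial $\rho\Lambda_{d-1}$ has degree less than $2d$ and $L^2$ norm $O(1)$. It is invariant under permutations within $J$ and within $J^c$. Every nonempty set of size less than $2d$ has an orbit of size $\Omega(n)$ under these permutations. By Parseval's identity, every nonconstant coefficient of $\rho\Lambda_{d-1}$ is $O(n^{-1/2})$.

Lemma A.1 now gives
$$\mathbb E_\gamma\Big\|\sum_jT_jT_j^{\mathsf T}\Big\|\le Cnh_1^2\frac{t^2}{\sqrt n}+C\eta^2\log n\to0.$$
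Since $\|\sum_jT_j\partial_jf\|^2\le d\,\|\sum_jT_jT_j^{\mathsf T}\|$, it follows that
$$\mathbb E_\gamma\sup_{\|f\|\le1}\operatorname{Var}_x\Big(\sum_jF_j\partial_jf\Big)\to0.\tag{B.7}$$

**Interactions between flips.** We have $p_j\le\bar p_j:=h(q_j)+h(-q_j)$. The process $\bar p_j$ has mean $2h_0$ and covariance $2R(\rho)+2R(-\rho)=O(h_0^2t^4\rho^2)$. For $|K|=m\ge2$, let $Y_K=\prod_{j\in K}\bar p_j/(2h_0)^m$. By independence, $Y_K$ has mean one and covariance $O(t^4\rho^2)$.

Let $S_K$ be the matrix with entries $\mathbb E_x[(Y_K-1)\chi_A\chi_{A'}]$, where $|A|,|A'|\le d-2$. By (B.4),
$$\mathbb E_\gamma\|S_K\|_F^2\le Ct^4\,\mathbb E\big[\rho^2\Lambda_{d-2}^2\big]+o(1)\le Ct^4/n+o(1)\to0.$$
For $w\in\mathcal P_{d-2}$,
$$\mathbb E_x[Y_K|w|]\le(\mathbb E_xY_K)^{1/2}(\mathbb E_xY_Kw^2)^{1/2}\le(1+\|S_K\|)\|w\|.$$
Thus the terms of order $m$ in (B.2) have $L^1$ norm at most
$$(2h_0)^m\binom dm^{1/2}\Big(\sum_{|K|=m}(1+\|S_K\|)^2\Big)^{1/2}.$$
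This bound does not depend on $f$, and its expectation is $O((h_0\sqrt n)^m)\to0$.

**Averaging over blocks.** Combine the last estimate with (B.6) and (B.7), and average over $J$. Up to an error that vanishes in the sense of (B.1), the loss of margin equals
$$\frac1Q\sum_J\frac{h_1}{\sqrt{D_J}}\sum_{|A|=d,\ |A\cap J|=1}\gamma_Af_A=:\frac\kappa{\sqrt D}\sum_{|A|\le d}\beta_A\gamma_Af_A.$$
From the values of $h_1$ and $D_J$,
$$\frac{h_1}{Q\sqrt{D_J}}=\big(1+O(1/Q)+o(1)\big)\frac{2k\sqrt{\log n}}n\sqrt{\frac n{dD}}=\big(1+O(1/Q)+o(1)\big)\frac\kappa{d\sqrt D}.$$
Hence $\beta_A=1+O(1/Q)+o(1)$ when $A$ meets $d$ different blocks. This covers all but a fraction $O(1/Q)+o(1)$ of the sets $A$, and the other $\beta_A$ are bounded. The remaining error in (B.1) is at most $\kappa(D^{-1}\sum_A(\beta_A-1)^2)^{1/2}=O(Q^{-1/2})+o(1)$. ∎

**Corollary B.2.** We have $\mathbb E\Delta(\gamma)\to0$, where the expectation is over $\gamma$ and the data, and
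$$\Delta(\gamma)=\sup_{\|f\|\le1}\frac1P\sum_\mu\Big|L^\gamma_{x_\mu,y_\mu}(f)-\frac\kappa{\sqrt D}\langle f,\gamma\rangle\Big|.$$

*Proof.* Given $\gamma$, the summands have the form $|\langle e_\mu,f\rangle|$ for i.i.d. vectors $e_\mu$. By (A.1), $\mathbb E\|e_\mu\|^2\le C(kD/n+1)=o(P)$. By symmetrization and contraction, $\mathbb E\Delta$ exceeds the left side of (B.1) by at most $4(\mathbb E\|e_1\|^2/P)^{1/2}$. ∎

### B.2 Width limits the margin

**Lemma B.3.** Let $\mathcal C$ be a deterministic subset of the unit sphere of $\mathcal P_d$ with $W(\mathcal C)\le s+o(1)$.

(a) If $\tau>\kappa_\alpha s$, there is $\delta=\delta(\alpha,\tau,s)>0$ such that w.h.p. every $f\in\mathcal C$ has $P^{-1}\sum_\mu(\tau-y_\mu f(x_\mu))_+\ge\delta$.

(b) There is $s_0=s_0(\alpha,d)>0$ such that, if $s\le s_0$, then w.h.p. every $f\in\mathcal C$ has a negative margin.

*Proof.* (a) Decompose each $f\in\mathcal C$ as in Lemma A.2, and let $\mathcal V$ be the closed symmetric convex hull of the parts $v$. This class is regular, and $W(\mathcal V)\le s+o(1)$. By Gaussian concentration and Cauchy–Schwarz, the bound on $\langle v,\gamma\rangle$ in Lemma A.4(b) holds with $\omega(r)=\min(r,s)$.

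The quantity $\mathbb E(\tau+rg)_+^2$ is nondecreasing in $r\ge0$. Writing $\omega=\omega(r)$, we obtain
$$\mathbb E(\tau+rg)_+^2\ge\mathbb E(\tau+\omega g)_+^2\ge\omega^2\,\mathbb E(\kappa_\alpha+g)_+^2+\tfrac12(\tau-\kappa_\alpha s)^2=\frac{\omega^2}\alpha+\tfrac12(\tau-\kappa_\alpha s)^2.$$
So Lemma A.4(b) applies.

(b) By (F1) and the Paley–Zygmund inequality, every unit-norm $f$ satisfies $\mathbb P(yf(x)\le-1/2)\ge p_0:=9^{-d}/4$. Hence, with probability at least $1-e^{-p_0P/8}$, it has at least $p_0P/2$ margins that are at most $-1/2$.

Choose $a>0$ with $Ca^2<p_0/8$, where $C$ is the constant in (A.2). If $s_0$ is small, Sudakov's inequality gives an $a$-net in $\mathcal C$ of size at most $e^{p_0P/16}$. W.h.p. every net point has the property above. If $f\in\mathcal C$ had no negative margin, its nearest net point $f'$ would satisfy $P^{-1}\sum_\mu(f-f')(x_\mu)^2\ge p_0/8$. This contradicts (A.2). ∎

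### B.3 Proof of Theorem 4.1(b)

**Choice of constants.** Since $\kappa>\kappa_\alpha$, we can fix an integer $G\ge2$ and $\lambda\in(0,1)$ such that $\lambda\kappa>\kappa_{\alpha'}$, where $\alpha'=(1-1/G)\alpha$. Fix $I\ge1$ with $\lambda^I\le s_0(\alpha',d)$, and put $\tau_i=\kappa\lambda^i$.

Let $\delta$ be the smallest of the constants $\delta(\alpha',\tau_{i+1},\lambda^i)$, $0\le i<I$, from Lemma B.3(a). Finally, fix $\varepsilon\in(0,1)$ with $3\varepsilon\kappa<\delta$.

**Classes defined on one group.** Split the sample into $G$ nearly equal groups. For a group $a$, let $\mathcal C_{a,0}$ be the unit sphere of $\mathcal P_d$. For $1\le i\le I$, let $\mathcal C_{a,i}$ consist of the unit-norm $f$ for which at least $\varepsilon P/G$ indices $\mu$ in the group satisfy
$$y_\mu f>0\ \text{ on }B(x_\mu,k)\qquad\text{and}\qquad y_\mu f(x_\mu)\le\tau_i.$$
At every such index, $L^\gamma_{x_\mu,y_\mu}(f)\le\tau_i$ for all $\gamma$. Summing over these indices gives
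$$\frac\kappa{\sqrt D}\langle f,\gamma\rangle\le\tau_i+\frac G\varepsilon\Delta(\gamma)\qquad\text{for all }f\in\mathcal C_{a,i}.$$
Apply this to both $\gamma$ and $-\gamma$. Corollary B.2 and Markov's inequality show that w.h.p.
$$W(\mathcal C_{a,i})\le\lambda^i+o(1).$$
The same bound is immediate for $i=0$.

**Testing on the other groups.** The class $\mathcal C_{a,i}$ depends only on group $a$. We condition on that group and apply Lemma B.3 to the remaining points, whose load is $\alpha'$. There are finitely many pairs $(a,i)$, so w.h.p. the following hold for every $a$.

1. For $i<I$, every $f\in\mathcal C_{a,i}$ has average loss $(\tau_{i+1}-y_\mu f(x_\mu))_+$ at least $\delta$ outside group $a$.
2. Every $f\in\mathcal C_{a,I}$ has a negative margin.

Suppose that a unit-norm $f$ separates the sample robustly, and let $m$ be its $\lceil\varepsilon P\rceil$-th smallest margin. Let $i\le I$ be the largest index with $m\le\tau_i$, or $i=0$ if there is none. By the pigeonhole principle, $f\in\mathcal C_{a,i}$ for some $a$. Statement 2 excludes $i=I$, so $m>\tau_{i+1}$.

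All margins of $f$ are positive, and fewer than $\varepsilon P$ of them are below $\tau_{i+1}$. The average loss in statement 1 is therefore at most $3\varepsilon\kappa<\delta$, a contradiction. ∎

### B.4 Proof of Theorem 4.1(a)

Define the seminorm $\operatorname{osc}_x(f)=\max_{x'\in B(x,k)}|f(x')-f(x)|$. It suffices to find $f$ whose margin exceeds $\operatorname{osc}_{x_\mu}(f)$ at every $\mu$.

Fix $\kappa<\kappa'<\kappa''<\kappa_\alpha$. Choose $\varepsilon\in(0,1)$ so small that $\varepsilon^d<\alpha$ and $\alpha\mathbb E(\kappa''+g)_+^2<(1-\varepsilon)^{2d}$. Let $V_0$ be a set of $\lceil(1-\varepsilon)n\rceil$ variables. The other variables are reserved for the repair.

**A class of stable polynomials.** Let $\mathcal V$ consist of the $v\in\mathcal H_d$ that depend only on $V_0$ and satisfy
$$\|v\|\le1,\qquad\|v\|_*\le\theta,\qquad\mathbb E_x\big(\operatorname{osc}_x(v)-\kappa'\big)_+\le e^{-n^{1/4}}.$$
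This class is regular.

Let $v^\gamma$ be the part of $\gamma^{=d}/\sqrt D$ that involves only $V_0$. Both $\|v^\gamma\|^2$ and $\langle v^\gamma,\gamma\rangle/\sqrt D$ tend to $(1-\varepsilon)^d$ in probability. Lemma A.2 gives $\|v^\gamma\|_*\le\theta$ w.h.p.

For $x'\in B(x,k)$, the difference $v^\gamma(x')-v^\gamma(x)$ is Gaussian with variance at most $4dk/n$, by (A.1). The ball has at most $(en/k)^k$ points, and $n/k\sim k\log n/c^2$. Hence, for $s\ge\kappa'$,
$$\mathbb P_\gamma\big(\operatorname{osc}_x(v^\gamma)>s\big)\le2\exp\Big\{\frac{k\log n}2\Big(1+o(1)-\frac{s^2}{\kappa^2}\Big)\Big\}.$$
Integrating over $s$ and $x$ and using Markov's inequality shows that $v^\gamma\in\mathcal V$ w.h.p. Thus Lemma A.4(a) applies with $\tau=\kappa''$ and $r=1$.

**An approximate solution.** Let $\ell(t)=(\kappa''-t)_+^2$, and let $\hat v$ minimize
$$\frac1P\sum_\mu\ell(y_\mu v(x_\mu))+\frac{\|v\|^2}{\log n}$$
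over $\mathcal V$. Put $s_\mu=(\kappa''-y_\mu\hat v(x_\mu))_+$. The penalty is at most $1/\log n$, so $\|s\|^2=o(P)$ with probability $1-o(1/n)$.

Let $v^\mu$ be the minimizer when term $\mu$ is removed. Strong convexity of the remaining objective and convexity of $\ell$ give
$$\frac P{\log n}\|\hat v-v^\mu\|^2\le\ell(y_\mu v^\mu(x_\mu))-\ell(y_\mu\hat v(x_\mu))\le|\ell'(y_\mu v^\mu(x_\mu))|\sqrt D\,\|\hat v-v^\mu\|.$$
The polynomial $v^\mu\in\mathcal V$ is independent of $x_\mu$. With overwhelming probability, therefore, $|v^\mu(x_\mu)|\le n^{0.01}$ and $\operatorname{osc}_{x_\mu}(v^\mu)\le\kappa'+1/n$. On this event $\|\hat v-v^\mu\|\le n^{0.02}/\sqrt D$. Using (A.1), we conclude that, simultaneously for all $\mu$,
$$\operatorname{osc}_{x_\mu}(\hat v)\le\kappa'+o(1),\qquad s_\mu\le n^{0.1}.\tag{B.8}$$

**Repairing the margins.** Let $T=\lceil d\log_2n\rceil$. For $1\le t\le T$, choose disjoint sets $V_t$ of $n_t=\lfloor\varepsilon n/(2t^2)\rfloor$ reserved variables. Put
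$$D_t=\binom{n_t}d,\qquad K_t(x,x')=\frac1{D_t}\sum_{A\subset V_t,\,|A|=d}\chi_A(x)\chi_A(x'),\qquad\epsilon_t=\frac{\kappa''-\kappa'}{4t^2}.$$
Start with $e^1=(y_\mu s_\mu)_\mu$. Obtain $b^t$ from $e^t$ by setting to zero the entries of absolute value at most $\epsilon_t$. Then define
$$f_t=\sum_\nu b^t_\nu K_t(x_\nu,\cdot),\qquad e^{t+1}_\mu=b^t_\mu-f_t(x_\mu).$$

Apply (F2) to the matrices $(K_t(x_\mu,x_\nu))_{\mu,\nu}-I$. For every $t\le T$, their principal submatrices of order at most $m_t=c_1Pt^{-8d}$ have norm at most $1/2$. The total failure probability is $n^{-d}(\log n)^{O(1)}=o(1/n)$.

We claim that $\|b^t\|\le2^{1-t}\|s\|$. This is clear for $t=1$. If it holds for $t$, then
$$|\operatorname{supp}b^t|\le\|b^t\|^2/\epsilon_{t+1}^2=o(P)\,4^{-t}t^4<\lfloor m_t/2\rfloor,$$
uniformly in $t\le T$. The restriction of $e^{t+1}$ to any set of at most $m_t/2$ indices therefore has norm at most $\|b^t\|/2$. By the last display, fewer than $\lfloor m_t/2\rfloor$ entries of $e^{t+1}$ can exceed $\epsilon_{t+1}$ in absolute value. Hence $\|b^{t+1}\|\le\|b^t\|/2$, which proves the claim.

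In particular $\|b^T\|<\epsilon_T$, so $b^T=0$ and $e^{T+1}=0$. Telescoping gives
$$\Big|y_\mu s_\mu-\sum_tf_t(x_\mu)\Big|=\Big|\sum_t(e^t_\mu-b^t_\mu)\Big|\le\sum_t\epsilon_t\le\frac{\kappa''-\kappa'}2.$$
Thus every margin of $f=\hat v+\sum_tf_t$ is at least $(\kappa'+\kappa'')/2$.

**Stability of the repair.** The vector $b^t$ is independent of all coordinates in $V_t$. Given $b^t$ and $x_\mu$, the entry $e^{t+1}_\mu=-\sum_{\nu\ne\mu}b^t_\nu K_t(x_\nu,x_\mu)$ is a polynomial of degree $d$ with second moment at most $\|b^t\|^2/D_t=o(1)$. By (F1) and (B.8), we may assume that $\|b^t\|_\infty\le n^{0.1}$ for all $t$.

Keep this conditioning and fix $x\in B(x_\mu,k)$. In the difference $f_t(x)-f_t(x_\mu)$, the term $\nu=\mu$ has absolute value at most $2dkn^{0.1}/n_t$. The other terms are independent and centered, with total variance at most $4dk\|b^t\|^2/(n_tD_t)$.

With overwhelming probability, all overlaps $\sum_{j\in V_t}x_{\nu j}x_{\mu j}$ with $\nu\ne\mu$ are at most $\sqrt n\log n$ in absolute value. By Newton's identities, the $d$-th elementary symmetric polynomial of $m$ signs with sum $S$ has absolute value at most $(|S|+\sqrt m)^d$. The overlap bound therefore implies $|K_t(x_\nu,x)|\le n^{-0.9}$ throughout the ball.

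Multiply each term by the indicator of its own overlap bound. This preserves independence and changes the mean negligibly. Bernstein's inequality and a union bound over the ball give, with overwhelming probability,
$$\operatorname{osc}_{x_\mu}(f_t)\le C\|b^t\|\sqrt{\frac{k^2\log n}{n_tD_t}}+Cn^{-0.8}k\log n+\frac{2dkn^{0.1}}{n_t}\le Ct^{d+1}2^{-t}\frac{\|s\|}{\sqrt D}+n^{-0.2}.$$
The sum over $t\le T$ is $o(1)$. By (B.8), $\operatorname{osc}_{x_\mu}(f)\le\kappa'+o(1)$ for every $\mu$, which is less than the margin. The total failure probability is $o(1/n)$. ∎

## C Proofs for linear neurons (Theorem 4.2)

Here $D=n$, and we use the regular class $\mathcal V=\{v\in\mathcal H_1:\max_j|v_j|\le n^{-1/2}\}$. Let $X$ be the $P\times n$ matrix with rows $x_\mu/\sqrt n$. With probability $1-e^{-\Omega(n)}$, we have $\|X\|\le C$.

### C.1 Proof of part (a)

Since $\alpha<\alpha_1(c)$, there are $\tau>2c$, $r\in(0,1]$ and a function $|\varphi|\le1$ such that
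$$\mathbb E\varphi(g)^2<r^2,\qquad\mathbb E[g\varphi(g)]>\big(\alpha\,\mathbb E(\tau+rg)_+^2\big)^{1/2}.$$
The choice $v_j=\varphi(\gamma_{\{j\}})/\sqrt n$ verifies the hypothesis of Lemma A.4(a). So with probability $1-o(1/n)$ there is $v\in\mathcal V$ whose deficits $s_\mu=(\tau-y_\mu v(x_\mu))_+$ satisfy $\|s\|=o(\sqrt n)$.

We claim that, with probability $1-e^{-\Omega(n)}$,
$$\|X^{\mathsf T}a\|_1+\|a\|_1\ge c_0\sqrt n\,\|a\|\qquad\text{for all }a\in\mathbb R^P.\tag{C.1}$$
For a unit vector $a$, the quantity $\|X^{\mathsf T}a\|_1/\sqrt n$ is an average of $n$ independent subgaussian variables. Their mean is at least $1/\sqrt2$ by Khintchine's inequality. The average is thus at least $1/2$ with probability $1-e^{-\Omega(n)}$. For a small constant $\zeta>0$, a net argument using $\|X\|\le C$ makes it at least $1/4$ for all $\lceil\zeta n\rceil$-sparse unit vectors.

For general $a$, let $a'$ keep its $\lceil\zeta n\rceil$ largest entries in absolute value. Then $\|a-a'\|\le\|a\|_1/\sqrt{\zeta n}$, and
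$$\tfrac14\sqrt n\,\|a'\|\le\|X^{\mathsf T}a\|_1+C\sqrt n\,\|a-a'\|.$$
These two bounds prove (C.1).

The left side of (C.1) is the support function of $X[-1,1]^n+[-1,1]^P$. This set therefore contains the Euclidean ball of radius $c_0\sqrt n$. It follows that $(y_\mu s_\mu)_\mu=Xw+e$, where $\|w\|_\infty$ and $\|e\|_\infty$ are $o(1)$.

The linear function $f(x)=v(x)+\langle w,x\rangle/\sqrt n$ has all margins at least $\tau-o(1)$. Any $k$ flips change it by at most $2c+o(1)$. Since $\tau>2c$, it separates the sample robustly. ∎

### C.2 Proof of part (b)

**Clipping the weights.** Suppose that $f(x)=b+\langle w,x\rangle$ separates the sample robustly. With $z_\mu=y_\mu x_\mu$, this means
$$y_\mu b+\langle w,z_\mu\rangle>2\sum_{j\in S}w_jz_{\mu j}\qquad\text{whenever }|S|\le k.\tag{C.2}$$
Let $J$ index the $3k$ largest values of $|w_j|$, and let $t$ be the smallest of these values. Let $\bar w$ be $w$ clipped to $[-t,t]$, and put $w'=w-\bar w$. Let $\sigma_j=\operatorname{sign}(w_j)$ on $J$ and $\sigma_j=0$ elsewhere.

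Since $\|X\|\le C$, all but $O(\sqrt n)$ indices $\mu$ satisfy $|\langle\sigma,z_\mu\rangle|\le k$. For such $\mu$, the set $J_\mu=\{j\in J:\sigma_jz_{\mu j}=1\}$ has between $k$ and $2k$ elements. Let $S$ consist of the $k$ elements of $J_\mu$ with the largest $|w'_j|$. Then
$$2\sum_{j\in S}w_jz_{\mu j}\ge2kt+\sum_{j\in J_\mu}|w'_j|\ge2kt+\langle w',z_\mu\rangle.$$
By (C.2), $y_\mu b+\langle\bar w,z_\mu\rangle>2kt$ at all these indices.

W.h.p. each label occurs $(1/2+o(1))P$ times, which rules out $t=0$. Dividing by $t\sqrt n$, we obtain $v\in\mathcal V$ and $b'\in\mathbb R$ with $y_\mu(v(x_\mu)+b')>2k/\sqrt n$ at all but $O(\sqrt n)$ indices. At least $P/3$ of these indices have $y_\mu b'=-|b'|$, so (A.2) gives $|b'|\le C$. Applying Cauchy–Schwarz on the exceptional indices yields
$$\frac1P\sum_\mu\big(2c-y_\mu(v(x_\mu)+b')\big)_+=o(1).\tag{C.3}$$

**Applying the threshold lemma.** The empirical law of the $\gamma_{\{j\}}$ converges to $N(0,1)$ in quadratic Wasserstein distance, in probability. Given $\gamma$, we can therefore couple a uniform index $j$ with $g$ so that $\mathbb E(\gamma_{\{j\}}-g)^2=o(1)$. For $v\in\mathcal V$, the function $\varphi(g)=\mathbb E[\sqrt n\,v_j\mid g]$ satisfies $|\varphi|\le1$ and $\mathbb E\varphi(g)^2\le\|v\|^2$. Thus, uniformly over $\mathcal V$,
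$$\langle v,\gamma\rangle/\sqrt n\le\mathbb E[g\varphi(g)]+o(1)\le\omega_1(\|v\|)+o(1).$$
Also $\alpha\mathbb E(2c+rg)_+^2-\omega_1(r)^2\ge4c^2(\alpha-\alpha_1(c))>0$ for all $r$. The constants in $[-C,C]$ form a thin class, so Lemma A.4(b) contradicts (C.3). ∎

## D Proofs of technical lemmas

### D.1 Proof of Lemma A.1

Let $S=\sum_iT_iT_i^{\mathsf T}$. Symmetrization gives $\mathbb E\|S\|\le\|\mathbb ES\|+2\mathbb E\|\sum_i\epsilon_iT_iT_i^{\mathsf T}\|$. Given the $T_i$, the summands act on a common subspace of dimension at most $mh$, and $\|\sum_i(T_iT_i^{\mathsf T})^2\|\le\|S\|\max_i\|T_i\|^2$. By (F5) and Cauchy–Schwarz,
$$\mathbb E\|S\|\le\|\mathbb ES\|+\Big(8\log(2mh)\,\mathbb E\max_i\|T_i\|^2\Big)^{1/2}(\mathbb E\|S\|)^{1/2}.$$
The inequality $\sqrt{ab}\le(a+b)/2$ completes the proof. ∎

### D.2 Proof of Lemma A.2

The matrix $M_r(\gamma^{=d})$ is a Gaussian series whose two variance matrices are $\binom{n-r}{d-r}I$ and $\binom{n-d+r}rI$. By (F5),
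$$\mathbb E\|\gamma^{=d}\|_*\le C\sqrt{n^{d-1}\log n}=o(\theta\sqrt D).$$

Let $v$ be the Euclidean projection of $f$ onto $\mathcal R=\{w\in\mathcal H_d:\|w\|_*\le\theta\}$, and let $u=f-v$. Then $\langle u,w\rangle\le\langle u,v\rangle$ for all $w\in\mathcal R$. Taking $w=0$ gives $\langle u,v\rangle\ge0$, and hence $\|u\|,\|v\|\le1$. Therefore $u$ belongs to
$$\mathcal U=\{u\in\mathcal P_d:\ \|u\|\le1,\ \ |\langle u,w\rangle|\le\|w\|_*/\theta\text{ for all }w\in\mathcal H_d\}.$$
For any $w\in\mathcal P_d$,
$$\sup_{u\in\mathcal U}|\langle u,w\rangle|\le\|w^{<d}\|+\|w^{=d}\|_*/\theta.\tag{D.1}$$
Taking $w=\gamma$ shows that $W(\mathcal U)=o(1)$.

Now take $w=\sum_\mu g_\mu\Phi(x_\mu)$. Then $\mathbb E\|w^{<d}\|\le C\sqrt{Pn^{d-1}}=o(P)$. The matrices $A_\mu=M_r(\Phi^{=d}(x_\mu))$ satisfy $\|A_\mu\|^2\le CD$. Both $\mathbb EA_\mu A_\mu^{\mathsf T}$ and $\mathbb EA_\mu^{\mathsf T}A_\mu$ are multiples of the identity with norm at most $n^{d-1}$. By (F5) and Lemma A.1,
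$$\mathbb E\|w^{=d}\|_*\le C\sqrt{\log n\,(Pn^{d-1}+D\log n)}=o(\theta P).$$
By (D.1), $\mathcal U$ is thin. ∎

### D.3 Proof of Lemma A.3

**Concentration.** Removing term $\mu$ lowers $PH$ by an amount between $0$ and $\ell(y_\mu v^\mu(x_\mu))$, where $v^\mu$ minimizes the remaining terms. By (F1), this amount is bounded in $L^4$. The Doob martingale differences of $PH$ are therefore bounded in $L^4$. Burkholder's inequality gives $\mathbb E(H-\mathbb EH)^4=O(P^{-2})$.

**Smoothing.** Let $\mathcal N\subset\mathcal V$ be an $\varepsilon$-net that contains $0$ and has at most $(3/\varepsilon)^D$ points. On the event (A.2), restricting the minimum to $\mathcal N$ changes it by $O(\varepsilon)$. The same holds in the Gaussian model. All these minima lie in $[0,\ell(0)]$, so the exceptional events contribute $o(1)$ to the expectations.

For fixed $\beta>0$, the minimum over $\mathcal N$ is within $O(\beta^{-1}\log(3/\varepsilon))$ of
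$$-\frac1{\beta P}\log\sum_{v\in\mathcal N}\exp\Big(-\beta\sum_\mu\ell(y_\mu v(x_\mu))\Big).$$

**Exchanging samples.** We replace the samples by Gaussian ones, one at a time. It suffices to show that $\mathbb E\log Y-\mathbb E\log Y'\to0$ uniformly over probability measures $\nu$ on $\mathcal V$, where
$$Y=\int e^{-\beta\ell(yv(x))}\,\nu(dv),\qquad Y'=\int e^{-\beta\ell(\langle\gamma,v\rangle)}\,\nu(dv).$$

Fix $q$ and take any sequence of $q$-tuples $v^1,\dots,v^q$ in $\mathcal V$. Along a subsequence their Gram matrices converge. By (F4) and the Cramér–Wold device, $(yv^a(x))_{a\le q}$ and $(\langle\gamma,v^a\rangle)_{a\le q}$ then have the same limit in law. It follows that $\mathbb EY^q-\mathbb EY'^q\to0$ uniformly in $\nu$.

Since $Y,Y'\in(0,1]$, polynomial approximation extends this conclusion to the function $\min(-\log(\cdot),M)$ for every $M$. By Jensen's inequality, $0\le-\log Y\le\beta\int\ell(yv(x))\,\nu(dv)$. The right side is bounded in $L^2$ by (F1), and the same holds for $Y'$. We may therefore let $M\to\infty$. Letting $n\to\infty$, then $\beta\to\infty$, and then $\varepsilon\to0$ proves the lemma. ∎

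### D.4 Proof of Lemma A.4

**Part (a).** Apply (F3) with $\mathcal A=\{a\ge0:\|a\|\le1\}$. Then $\mathrm{PO}^2=PH^G$ for the squared loss, and for every $v\in\mathcal V$,
$$\mathrm{AO}\le\Big(\big\|\big((\tau+\|v\|g_\mu)_+\big)_\mu\big\|-\langle\gamma,v\rangle\Big)_+.$$
The norm on the right is convex in $\|v\|$, and $\mathbb E(\tau+rg)_+^2\ge\tau^2$. For $\|v\|\le r$, its square is thus at most $P(\mathbb E(\tau+rg)_+^2+o(1))<s^2D$ w.h.p.

So $\mathrm{AO}=0$ w.h.p., and (F3) gives $H^G=0$ w.h.p. Since $H^G\le\tau^2$, we get $\mathbb EH^G\to0$. Lemma A.3 then gives $\mathbb EH\to0$ and $\mathbb P(H>\mathbb EH+P^{-0.1})=O(P^{-1.6})=o(1/n)$.

**Part (b), without the remainder.** Apply (F3) with $\mathcal A=[0,1]^P$, so that $\mathrm{PO}=PH^G$ for the loss $(\tau-t)_+$. For $\|v\|=r$, choose $a_\mu=\min((\tau+rg_\mu)_+,M)/M$, and write $U_r=(\tau+rg)_+$. The law of large numbers holds uniformly over $r\in[0,1]$, so w.h.p.
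$$\frac MP\,\mathrm{AO}\ge\inf_r\Big\{\mathbb E[U_r\min(U_r,M)]-\omega(r)\sqrt{\mathbb EU_r^2/\alpha}\Big\}-o(1).$$
As $M\to\infty$, the first expectation tends to $\mathbb EU_r^2\ge\tau^2$ uniformly in $r$. By the hypothesis on $\omega$, the infimum is positive for a large fixed $M$. By (F3) and Lemma A.3, there is $\delta=\delta(\alpha,\tau,\omega)>0$ such that $\mathbb EH\ge3\delta$ for large $n$. The concentration bound in Lemma A.3 then gives $\mathbb E_yH\ge2\delta$ w.h.p. over the inputs.

**Part (b), with the remainder.** Condition on inputs for which $\mathbb E_yH\ge2\delta$, the bound (A.2) holds, and $\mathbb E_g\sup_{\mathcal U}|\sum_\mu g_\mu u(x_\mu)|=o(P)$. These conditions hold w.h.p. Define
$$H(u;y)=\min_{v\in\mathcal V}\frac1P\sum_\mu\big(\tau-y_\mu(v+u)(x_\mu)\big)_+.$$
This function is convex in $u$. Since $\mathcal V$ is symmetric, $H(u;y)=H(-u;-y)$. Therefore
$$\mathbb E_yH(u;y)=\tfrac12\,\mathbb E_y\big[H(u;y)+H(-u;y)\big]\ge\mathbb E_yH(0;y)\ge2\delta.$$

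Any function of a single sign is affine. Hence $H(u;\cdot)$ is a minimum of affine functions of $y$, whose gradients have norm at most $C/\sqrt P$ by (A.2). Talagrand's inequality gives $H(u;y)\ge3\delta/2$ with probability $1-e^{-\Omega(P)}$, for each $u\in\mathcal U$.

By Sudakov's inequality, $\mathcal U$ has a $(\delta/2)$-net of size $e^{o(P)}$ in the seminorm $(P^{-1}\sum_\mu u(x_\mu)^2)^{1/2}$. The function $H(\cdot\,;y)$ is $1$-Lipschitz in this seminorm. A union bound over the net gives $\inf_{u\in\mathcal U}H(u;y)\ge\delta$ w.h.p. ∎
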